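\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,array}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\top}}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\Gb}{\bar{G}}
\newcommand{\Thh}{\widehat{\Theta}}
\newcommand{\Thb}{\bar{\Theta}}
\newcommand{\Qf}{Q^{\mathrm{f}}}
\newcommand{\link}[1]{\xrightarrow{\,#1\,}}

\title{\LARGE \bf A One-Lemma Proof of the Shifted-Chart Theorem\\
for Horizon-Optimal Time-Varying LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

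\begin{abstract}
The shifted-chart algorithm of Dinesh and Roy evaluates a time-varying LQR
problem at all horizons $1,\dots,N$ in $O(Nn^3)$ operations, for $n$ states
and $O(n)$ inputs. Their main theorem states that it is correct in exact
arithmetic for positive semidefinite state weights, positive definite input
weights and a positive shift, provided three families of pivots are
invertible. Their proof combines two Woodbury inversions, an absorption
identity, a limit for singular Riccati matrices and an earlier composition
rule. We prove the same theorem by following vectors along an optimal
trajectory. The dynamics, the shift and the terminal condition are linear
relations of a single form, and absorption, composition and the horizon query
all amount to eliminating the vector shared by two such relations. Singular
Riccati matrices need no separate treatment. We also show that invertibility
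of the third family of pivots follows from that of the first two.
\end{abstract}

\begin{table}[t]
\noindent\textit{Nomenclature}\par\vspace{4pt}
{\small
\noindent\begin{tabular}{@{}l@{\hspace{6pt}}>{\raggedright\arraybackslash}p{0.66\columnwidth}@{}}
\hline
\multicolumn{2}{@{}l}{\emph{Control problem}}\\
$Q_k,\ R_k,\ \Qf_T$ & state, input and terminal weights\\
$D_k$ & $B_kR_k^{-1}B_k\T$\\
$P_k,\ J_T$ & Riccati matrix, least cost at horizon $T$\\
$\lambda_k,\ \mu_k$ & costate $P_kx_k$, shifted costate $\lambda_k+cx_k$\\
\multicolumn{2}{@{}l}{\emph{Elimination}}\\
$\Theta,\ \star$ & triple $(E,F,G)$, product of triples\\
$\Thh_k,\ \Theta'_k,\ \Thb_k$ & stage, absorbed and composed triples\\
$\Sigma$ & shift triple $-c^{-1}(I,I,I)$\\
$X_T,\ H_T,\ Y_T$ & input, pivot and output of query $T$\\
\hline
\end{tabular}}
\end{table}

\section{INTRODUCTION}

When the duration of a control task is free, the optimal costs of many
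horizons have to be compared. For time-varying LQR, a separate Riccati sweep
for each of $N$ horizons takes a number of steps quadratic in $N$. Dai and
Ren~\cite{hop} made this number linear by writing the recursion for
$P_k^{-1}$ as a linear fractional transformation (LFT) and accumulating its
coefficients forward in time. Dinesh and Roy~\cite{shift} extended the method
to singular state weights by working with $(P_k+cI)^{-1}$, $c>0$. Their main
result~\cite[Thm.~2]{shift} is that the extended algorithm is exact whenever
its pivots are invertible.

The proof in~\cite{shift}, which is the only one known to us, treats each
Riccati step as a function of a matrix. Two applications of the Woodbury
identity express the step through $P_{k+1}^{-1}$. A further calculation
absorbs the change of coordinate into the LFT coefficients. Since
$P_{k+1}^{-1}$ need not exist, a limit then extends the formula to singular
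$P_{k+1}$. Finally, the composition rule is imported from~\cite{hop}.

An older approach works with linear relations between vectors. In network
theory, connecting two multiports and eliminating the variables at the
junction gives the cascade sum of matrices~\cite{cascade} or, in scattering
variables, Redheffer's star product~\cite{redheffer}. Verghese, Friedlander
and Kailath applied such cascades to the Hamiltonian equations of
least-squares estimation~\cite{verghese}; see also~\cite{ksh}. Bruckstein and
Kailath treated the inverse, or information, form in the same
way~\cite{bruckstein}. More recently, S\"arkk\"a and
Garc\'ia-Fern\'andez~\cite{sarkka} gave an associative composition of linear
quadratic stages that allows semidefinite state weights, with coefficients
and pivots different from those of~\cite{shift}.

We take our method from this literature: Lemma~\ref{lem:elim} below is the
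classical cascade formula, and we include its short proof. The algorithm, the
shear $\lambda\mapsto\lambda+cx$, and the observation that each invertibility
condition is the pivot of a composition come from~\cite{shift}. This note
adds the following.
\begin{enumerate}
\item \emph{A proof by one elimination.} We regard the shear as one more link
in the cascade, with the constant triple $-c^{-1}(I,I,I)$. The cascade
formula then replaces all four steps listed above and gives the theorem under
its original hypotheses (Theorem~\ref{thm:main}).
\item \emph{A redundant hypothesis.} For the same weights and shifts,
invertibility of the stage and composition pivots implies that of every query
pivot (Proposition~\ref{prop:query}). This supplement is not used in the
proof of the theorem.
\end{enumerate}

The problem and the algorithm are recalled in Section~\ref{sec:prelim}. The
proofs occupy Section~\ref{sec:proof}, two exact examples follow in
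Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{LQR with a Free Horizon}

Let $x_{k+1}=A_kx_k+B_ku_k$, with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$
and $x_0$ given. For $1\le T\le N$, write $J_T$ for the minimum over the
inputs of
\[
\tfrac12x_T\T\Qf_Tx_T
+\tfrac12\sum_{k=0}^{T-1}\big(x_k\T Q_kx_k+u_k\T R_ku_k\big)+wT,
\]
where $Q_k,\Qf_T\succeq0$, $R_k\succ0$ and $w\ge0$. The terminal weight may
vary with $T$, and $A_k$ may be singular. The task is to find
$J_1,\dots,J_N$, and with them a best horizon. Operation counts take
$m=O(n)$, as is implicit in~\cite{shift}. We put $D_k=B_kR_k^{-1}B_k\T$.

\subsection{Riccati Recursion and State--Costate Equations}

We recall the textbook solution for a fixed $T$. Starting from $P_T=\Qf_T$,
set $S_k=R_k+B_k\T P_{k+1}B_k$ and define $K_k$ and $P_k$ by
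\begin{align}
S_kK_k&=B_k\T P_{k+1}A_k, \label{eq:gain}\\
P_k&=Q_k+A_k\T P_{k+1}(A_k-B_kK_k). \label{eq:riccati}
\end{align}
Completing the square gives, for any input,
\begin{multline*}
x_k\T Q_kx_k+u_k\T R_ku_k+x_{k+1}\T P_{k+1}x_{k+1}\\
=x_k\T P_kx_k+(u_k+K_kx_k)\T S_k(u_k+K_kx_k).
\end{multline*}
Backward induction yields $S_k\succ0$ and $P_k\succeq0$. Summing over $k$
shows that $u_k=-K_kx_k$ is optimal and that
\begin{equation}
J_T=\tfrac12x_0\T P_0x_0+wT. \label{eq:cost}
\end{equation}

On the optimal trajectory, let $\lambda_k=P_kx_k$. Applied to $x_k$,
equation~\eqref{eq:gain} reads $R_ku_k=-B_k\T\lambda_{k+1}$. The dynamics
and~\eqref{eq:riccati} therefore give
\begin{align}
x_{k+1}&=A_kx_k-D_k\lambda_{k+1}, \label{eq:state}\\
\lambda_k&=Q_kx_k+A_k\T\lambda_{k+1}. \label{eq:costate}
\end{align}

\subsection{The Shifted-Chart Algorithm}

A \emph{triple} $\Theta=(E,F,G)$ consists of three $n\times n$ matrices with
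$E$ and $G$ symmetric. Its LFT is $X\mapsto E-F(X+G)^{-1}F\T$. If the
\emph{pivot} $E_2+G_1$ of two triples has an inverse $W$, their product is
the triple
\begin{multline}
\Theta_1\star\Theta_2:=\big(E_1-F_1WF_1\T,\;F_1WF_2,\\
G_2-F_2\T WF_2\big). \label{eq:product}
\end{multline}
This is the update formula of~\cite{hop} and~\cite[(23)--(26)]{shift}. Here
it serves only as a definition.

Fix $c>0$. The stage triples $\Thh_k=(\Eh_k,\Fh_k,\Gh_k)$ of~\cite{shift} are
\begin{equation}
\begin{gathered}
\Eh_k=(Q_k+cI)^{-1},\qquad \Fh_k=\Eh_kA_k\T,\\
\Gh_k=A_k\Eh_kA_k\T+D_k.
\end{gathered}
\label{eq:hat}
\end{equation}
With $M_k=I-c\Gh_k$, the absorbed triples $\Theta'_k=(E'_k,F'_k,G'_k)$ are
\begin{equation}
\Theta'_k=\big(\Eh_k+c\Fh_kM_k^{-1}\Fh_k\T,\;\Fh_kM_k^{-1},\;\Gh_kM_k^{-1}\big),
\label{eq:prime}
\end{equation}
and the composed triples $\Thb_k=(\Eb_k,\Fb_k,\Gb_k)$ are
\begin{equation}
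\Thb_0=\Theta'_0,\qquad \Thb_k=\Thb_{k-1}\star\Theta'_k. \label{eq:bar}
\end{equation}
The query for horizon $T$ evaluates the LFT of $\Thb_{T-1}$:
\begin{equation}
\begin{gathered}
X_T=(\Qf_T+cI)^{-1},\qquad H_T=X_T+\Gb_{T-1},\\
Y_T=\Eb_{T-1}-\Fb_{T-1}H_T^{-1}\Fb_{T-1}\T.
\end{gathered}
\label{eq:query}
\end{equation}
Both $\Eh_k$ and $X_T$ exist, being inverses of positive definite matrices.

Algorithm~\ref{alg:main} collects these steps. The version in~\cite{shift}
also withholds a horizon if one of its pivots has reciprocal condition number
below a threshold $\tau$. This floating-point safeguard changes no computed
value, so we leave it out, which amounts to taking $\tau=0$.

\begin{algorithm}[t]
\caption{Shifted-chart search of~\cite{shift}, in exact arithmetic}
\label{alg:main}
\begin{algorithmic}[1]
\footnotesize
\Require $\{A_k,B_k,Q_k,R_k\}_{k=0}^{N-1}$, $\{\Qf_T\}_{T=1}^N$, $x_0$, $w$, $c$
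\For{$k=0$ \textbf{to} $N-1$}
  \State form $\Thh_k$, $\Theta'_k$ and $\Thb_k$ by \eqref{eq:hat}--\eqref{eq:bar}
\EndFor
\For{$T=1$ \textbf{to} $N$}
  \State form $Y_T$ by \eqref{eq:query}
  \State \textbf{output} $\tfrac12x_0\T(Y_T^{-1}-cI)x_0+wT$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{State--Costate Elimination}
\label{sec:proof}

\subsection{Links Along an Optimal Trajectory}

For vectors $x,p,y,q\in\mathbb{R}^n$, we say that $\Theta=(E,F,G)$
\emph{links} $(x,p)$ to $(y,q)$, and write $(x,p)\link{\Theta}(y,q)$, if
\begin{equation}
x=Ep-Fq,\qquad y=F\T p-Gq. \label{eq:link}
\end{equation}
Take the optimal trajectory for horizon $T$, and set
\[
\mu_k=\lambda_k+cx_k,\qquad \Sigma=-c^{-1}(I,I,I).
\]
Then, for $0\le k<T$,
\begin{align}
(x_k,\mu_k)&\link{\Thh_k}(x_{k+1},\lambda_{k+1}), \label{eq:L1}\\
(x_{k+1},\lambda_{k+1})&\link{\Sigma}(x_{k+1},\mu_{k+1}), \label{eq:L2}\\
(x_T,\mu_T)&\link{(X_T,0,0)}(0,0). \label{eq:L3}
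\end{align}
Indeed, adding $cx_k$ to~\eqref{eq:costate} and solving for $x_k$ gives
$x_k=\Eh_k\mu_k-\Fh_k\lambda_{k+1}$, after which~\eqref{eq:state} becomes
$x_{k+1}=\Fh_k\T\mu_k-\Gh_k\lambda_{k+1}$. Thus~\eqref{eq:L1} is equivalent
to \eqref{eq:state}--\eqref{eq:costate}. Both equations in~\eqref{eq:L2}
restate the definition of $\mu_{k+1}$, and~\eqref{eq:L3} restates
$\mu_T=(\Qf_T+cI)x_T$.

\subsection{Joining Two Links}

\begin{lemma}[Elimination]
\label{lem:elim}
Suppose that $W=(E_2+G_1)^{-1}$ exists and that
\[
(x,p)\link{\Theta_1}(y,q)\link{\Theta_2}(z,r).
\]
Then $\Theta_1\star\Theta_2$ links $(x,p)$ to $(z,r)$.
\end{lemma}
\begin{proof}
The two expressions for $y$ give $F_1\T p-G_1q=E_2q-F_2r$, that is,
\begin{equation}
q=W(F_1\T p+F_2r). \label{eq:middle}
\end{equation}
Substitute this into $x=E_1p-F_1q$ and $z=F_2\T q-G_2r$. Since $W$ is
symmetric, the resulting coefficients are those of~\eqref{eq:product}.
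\end{proof}

The absorbed triple is itself such a product. The pivot of
$\Thh_k\star\Sigma$ is $\Gh_k-c^{-1}I=-c^{-1}M_k$. If $M_k$ is invertible,
putting $W=-cM_k^{-1}$ in~\eqref{eq:product} gives the first two entries
of~\eqref{eq:prime} directly, and the third as
$c^{-1}(M_k^{-1}-I)=\Gh_kM_k^{-1}$. Hence
\begin{equation}
\Theta'_k=\Thh_k\star\Sigma. \label{eq:absorb}
\end{equation}

\subsection{Admissibility and Exactness}

\begin{assumption}[Admissibility, as in~\cite{shift}]
\label{as:adm}
The following matrices are invertible: (a) $M_k$ for $0\le k<N$;
(b) $E'_k+\Gb_{k-1}$ for $1\le k<N$; (c) $H_T$ for $1\le T\le N$.
\end{assumption}

\begin{theorem}[Dinesh and Roy~\cite{shift}]
\label{thm:main}
Suppose that $Q_k,\Qf_T\succeq0$, $R_k\succ0$, $c>0$, and that
Assumption~\ref{as:adm} holds. For each $T\in\{1,\dots,N\}$, the composition
$\Thb_{T-1}$ of the absorbed triples represents the $T$ Riccati steps in the
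shifted chart: its LFT sends $X_T=(P_T+cI)^{-1}$ to
\begin{equation}
Y_T=(P_0+cI)^{-1}. \label{eq:main}
\end{equation}
In exact arithmetic, Algorithm~\ref{alg:main} outputs the optimal costs
$J_1,\dots,J_N$ of the unmodified problem. It uses $O(Nn^3)$ operations and
inverts neither $Q_k$ nor $\Qf_T$.
\end{theorem}
\begin{proof}
Fix $T$, take the optimal trajectory from an arbitrary $x_0$, and join its
links by Lemma~\ref{lem:elim}. By (a) and~\eqref{eq:absorb}, the links
\eqref{eq:L1} and~\eqref{eq:L2} give
\[
(x_k,\mu_k)\link{\Theta'_k}(x_{k+1},\mu_{k+1}).
\]
By (b), these join in the order $k=0,\dots,T-1$ to give
\[
(x_0,\mu_0)\link{\Thb_{T-1}}(x_T,\mu_T).
\]
By (c), we may append~\eqref{eq:L3}, so
$\Thb_{T-1}\star(X_T,0,0)=(Y_T,0,0)$ links $(x_0,\mu_0)$ to $(0,0)$. This
says that
\[
x_0=Y_T\mu_0=Y_T(P_0+cI)x_0.
\]
Neither $Y_T$ nor $P_0$ depends on $x_0$, so $Y_T(P_0+cI)=I$. This
proves~\eqref{eq:main}, and by~\eqref{eq:cost} the output is $J_T$. Each of
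the $2N$ loop iterations takes a bounded number of matrix operations of cost
$O(n^3)$. The only matrices inverted are $R_k$, $Q_k+cI$, $\Qf_T+cI$, $Y_T$
and the pivots (a)--(c).
\end{proof}

\begin{remark}[Singular Riccati matrices]
The LFT of $\Sigma$ is $X\mapsto X(I-cX)^{-1}$, the unshift map
of~\cite{shift}. It is undefined at $X=(P+cI)^{-1}$ when $P$ is singular,
which is why a limit is needed there. The link~\eqref{eq:L2} holds whatever
the rank of $P_{k+1}$.
\end{remark}

The proof of the theorem is now complete. Reading the elimination backward
shows that one of its hypotheses can be dropped.

\begin{proposition}[Query pivots]
\label{prop:query}
Let $Q_k,\Qf_T\succeq0$, $R_k\succ0$ and $c>0$. Then conditions (a) and (b)
of Assumption~\ref{as:adm} imply (c).
\end{proposition}
\begin{proof}
Lemma~\ref{lem:elim} has a converse. If $\Theta_1\star\Theta_2$ links $(x,p)$
to $(z,r)$, define $q$ by~\eqref{eq:middle} and put $y=F_1\T p-G_1q$. The
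same substitution shows that both links through $(y,q)$ hold.

Let $H_Tv=0$, so that $X_Tv=-\Gb_{T-1}v$. Then $\Thb_{T-1}$ links
$(x_0,\mu_0):=(-\Fb_{T-1}v,0)$ to $(x_T,\mu_T):=(X_Tv,v)$. Undoing the
products \eqref{eq:bar} and~\eqref{eq:absorb} by the converse produces
vectors that satisfy \eqref{eq:L1}--\eqref{eq:L2} for $0\le k<T$.
By~\eqref{eq:L2}, $\lambda_k=\mu_k-cx_k$ for $k\ge1$, and we define
$\lambda_0$ by the same formula. Then \eqref{eq:state}--\eqref{eq:costate}
hold, with $\lambda_0=-cx_0$ and $\lambda_T=\Qf_Tx_T$. They imply
\[
x_k\T\lambda_k-x_{k+1}\T\lambda_{k+1}
=x_k\T Q_kx_k+\lambda_{k+1}\T D_k\lambda_{k+1},
\]
and summing over $k$ gives
\begin{multline*}
0=c\lVert x_0\rVert^2+x_T\T\Qf_Tx_T\\
+\sum_{k=0}^{T-1}\big(x_k\T Q_kx_k+\lambda_{k+1}\T D_k\lambda_{k+1}\big).
\end{multline*}
Every term is nonnegative, so $x_0=0$ and $D_k\lambda_{k+1}=0$ for all $k$.
By~\eqref{eq:state}, $x_T=0$, and hence $v=X_T^{-1}x_T=0$.
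\end{proof}

\begin{remark}[The whole chart]
The triples do not depend on the terminal weight. Under (a) and (b),
therefore, the LFT of $\Thb_{T-1}$ is defined and agrees with the $T$ shifted
Riccati steps at every $X=(P+cI)^{-1}$ with $P\succeq0$. Applied to the
one-stage problem formed by stage $k$, this recovers the absorption
identity~\cite[Lemma~1]{shift}. It also shows that the proviso of that lemma,
invertibility of $X+G'_k$, holds whenever $M_k$ is invertible.
\end{remark}

\section{Exact Examples}
\label{sec:examples}

Both examples have $n=m=1$, $Q_k=0$, $R_k=1$ and $c=1$.

\subsection{An Integrator Without Running State Cost}

Let $A_k=B_k=1$ and $\Qf_T=\gamma\ge0$. Then $\Thh_k=(1,1,2)$, $M_k=-1$ and
$\Theta'_k=(0,-1,-2)$. Induction in~\eqref{eq:bar} gives
\[
\Thb_{T-1}=\Big(1-\frac1T,\;-\frac1T,\;-1-\frac1T\Big),
\]
and so
\[
H_T=-\frac{\gamma}{1+\gamma}-\frac1T,\qquad
Y_T=\frac{1+\gamma T}{1+\gamma+\gamma T}.
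\]
Thus $Y_T^{-1}-1=\gamma/(1+\gamma T)$, in agreement with the Riccati
recursion $P_k=P_{k+1}/(1+P_{k+1})$. The calculation includes $\gamma=0$,
where every $P_k$ vanishes.

\subsection{A Vanishing Composition Pivot}

Let $N=2$, $B_0=B_1=0$, $A_0=2$ and $A_1=\tfrac12$. Condition (a) holds,
because $M_0=-3$ and $M_1=\tfrac34$. However,
$E'_1+\Gb_0=\tfrac43-\tfrac43=0$. Condition (b) therefore does not follow
from (a).

\section{Conclusion}
\label{sec:conclusion}

The shifted-chart algorithm is block elimination in the state--costate
equations, with the definition of the shifted costate included as one of the
equations. A single elimination formula then proves its exactness and its
$O(Nn^3)$ cost under the hypotheses of~\cite{shift}. Among those hypotheses,
the condition on the query pivots is redundant.

These results concern exact arithmetic. An invertible query pivot can still
be badly conditioned, as the experiments in~\cite{shift} show, so
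Proposition~\ref{prop:query} does not replace the run-time check on that
pivot.

\end{document}
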